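# The spectral gap bounds positional information in quantum chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romeo *et al.* have argued that a classical chain with short-range correlations and localized sources cannot specify $Z$ fates reliably, and have compared this limit to quantum area laws. We study the corresponding question for the unique ground state of a translation-invariant nearest-neighbor quantum chain with $N$ sites, $q$ states per site, bounded couplings, spectral gap $\Delta$, and a source at each end. The positional information of an interior window of any width, plus its mean entanglement entropy, is $O(\Delta^{-1}\log^3(q/\Delta))$. For $q$ polylogarithmic in $N$, single-site fates therefore carry asymptotically no information about macroscopic position once $\Delta$ exceeds a constant times $(\log\log N)^3/\log N$. We then construct chains with $q=O(\log^6N)$ whose fates form $Z$ deterministic stripes, with positional information tending to its maximum $\log_2Z$ and a gap at least of order $1/[\log N(\log\log N)^4]$. With this many states per site, the threshold for macroscopic patterning is thus $\Delta=(\log N)^{-1+o(1)}$, and the area law is tight up to logarithmic factors. With $q$ independent of $N$, we obtain a perfect pattern at a gap at least of order $(\log N)^{-4}$, for an infinite sequence of lengths.

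## I. Introduction

Cells in a tissue, like the units of a self-assembling material, must adopt different states in different places while following the same local rules. Wolpert's French flag problem asks how a line of such units can divide itself into equal stripes, whatever its length [1]. The quality of the result is measured by the positional information $\mathrm{PI}$, the mutual information between the position of a unit and its fate [2].

Romeo *et al.* [3] state that a long classical chain with $Z$ fates, short-range correlations and localized sources obeys

$$
\mathrm{PI}\le \log_2Z-\frac1{2\ln2}+o(1). \tag{1}
$$

They reach this value with Ising and Potts chains and exceed it by adding global feedback. Related limits are known for boundary-driven systems [4]. Reference [3] likens Eq. (1) to the area law for entanglement, which suggests a question. Does position itself obey an area law in a quantum chain, and does that law leave room for a perfect pattern?

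We answer both parts for unique ground states of translation-invariant nearest-neighbor chains with a source at each end. If the gap is $\Delta$ and each site has $q$ states, the information $\chi_w$ that an interior window of $w$ sites holds about its location satisfies

$$
\chi_w+(\text{mean entanglement entropy of the window})\le \frac{C}{\Delta}\log^3\frac q\Delta \tag{2}
$$

for every $w$ and $N$. This leads to a sharp threshold. Allow $q\le(\log N)^A$ for a fixed $A>6$. The largest gap $\Delta_N$ at which fates can retain a fixed positive amount of information about macroscopic position then obeys

$$
\frac{c}{\log N\,(\log\log N)^4}\le\Delta_N\le\frac{C(\log\log N)^3}{\log N}. \tag{3}
$$

The chains that give the lower bound form a French flag with $\mathrm{PI}\to\log_2Z$, although their connected correlations vanish beyond $O(\log N)$ sites. The deficit in Eq. (1) disappears entirely. It also disappears at fixed $q$, where we prove a smaller gap, of order $(\log N)^{-4}$, along a sequence of lengths.

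The entanglement term of Eq. (2) alone is the area law of Hastings [5], in the form due to Arad, Kitaev, Landau and Vazirani [6]. Applying that law to each window separately costs an additional $\log N$, which is the quantity we need to control. Bounds for degenerate ground spaces similarly pay the logarithm of the degeneracy [7,8]. We use the approximate projectors of Ref. [6] and the bootstrapping strategy of Refs. [6–8], with a minimax argument that removes this cost.

Our constructions also have precedents. Binary counters and self-selected block lengths appear in translation-invariant chains built for hardness results [9,10]. The closest gap estimates we know concern the related task of entangling two blocks of $r$ sites, achieved at gap about $r^{-4}$ in Ref. [11] and $r^{-2}$ in Ref. [12]. Equation (3) requires us to compare two $r$-bit words at gap $r^{-1-o(1)}$, with a ground energy that is *exactly* the same for all matching words. For this we combine fingerprinting [13], expander tests of global properties [14], and strings that apply gates as they move [15]. To our knowledge, neither Eq. (2) nor either side of Eq. (3) has appeared before.

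Section II defines the information measures, and Sec. III proves the upper bounds. Section IV builds the device that compares words, and Sec. V uses it to form the flag. The longer calculations are in the appendices.

## II. Quantifying position in a quantum chain

### A. Model

A *chain* is a Hamiltonian on $(\mathbb C^q)^{\otimes N}$, with $q\ge2$, of the form

$$
H=\sum_{i=1}^{N-1}h_{i,i+1}+b_1+b'_N,\qquad 0\le h\le1. \tag{4}
$$

The same $h$ acts on every bond. The *sources* $b,b'$ are arbitrary Hermitian operators on the end sites. We say that the chain *has gap $\Delta$*, with $0<\Delta\le1/2$, if its ground state $\Omega$ is unique and every other level is at least $\Delta$ higher. The fate of a site is the result of a fixed single-site measurement with $Z\ge2$ outcomes.

The letters $c,C$ denote positive constants that may change from line to line.

### B. Information carried by fates and by windows

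Let $X$ be a uniformly random site and $F$ its fate in $\Omega$. As in Ref. [3], $\mathrm{PI}=I(X:F)$.

A pinned antiferromagnet has $\mathrm{PI}=1$ bit, yet its fates do not distinguish the left half from the right. To isolate macroscopic position, we divide the chain into $K$ compartments and set

$$
\mathrm{PI}_K=I\big(\lceil KX/N\rceil:F\big)\le \mathrm{PI}\le\log_2Z .
$$

A flag of $Z$ equal stripes has $\mathrm{PI}_Z=\log_2Z$.

We also allow arbitrary measurements on a window. For $1\le x\le N-w-1$, let $\rho_x$ be the reduced state of $\Omega$ on sites $x+1,\dots,x+w$, viewed as an operator on $(\mathbb C^q)^{\otimes w}$. With a bar denoting the average over $x$ and $S$ the von Neumann entropy in bits, define

$$
\chi_w=S(\bar\rho)-\overline{S(\rho_x)} .
$$

By Holevo's bound, no measurement on the window reveals more than $\chi_w$ bits about $x$.

## III. Positional information is limited in gapped chains

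### A. An area law for position

**Theorem 1.** *There is an absolute constant $C_0\ge1$ such that, for every chain with gap $\Delta$, every width $w$, and every probability distribution $(p_x)$ on $1\le x\le N-w-1$,*

$$
S\Big(\sum_xp_x\rho_x\Big)\le B:=\frac{C_0}{\Delta}\log_2^3\frac q\Delta .
$$

The uniform distribution gives Eq. (2). The reason for the bound is that all windows contain the same Hamiltonian. Moving a window changes only its environment, which acts through two bonds. The following lemma, proved in Appendix A, makes this precise.

**Lemma 1.** *For $0<\varepsilon\le1/2$ there are numbers $R,\eta$ with*

$$
\log R\le\frac{C}{\Delta\sqrt\varepsilon}\log^3\frac q{\varepsilon\Delta},\qquad \eta\sqrt R\le\frac\varepsilon{16},
$$

*and a space $\mathcal A$ of operators on $(\mathbb C^q)^{\otimes w}$, of dimension at most $R$ and independent of $x$, with the following property. For each $x$ there are a unit vector $\psi_x$ with $\|\psi_x-\Omega\|^2\le2\varepsilon$ and a Hermitian operator*

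$$
\Gamma_x\in\mathcal A\otimes(\text{operators outside window }x)
$$

*that fixes $\psi_x$ and has norm at most $\eta$ on $\psi_x^\perp$.*

#### Proof of the area law

Let $\tilde\rho_x$ be the reduced state of $\psi_x$ on window $x$. For a window vector $\varphi$, put $m_x=\langle\varphi|\tilde\rho_x|\varphi\rangle$ and let $P_\varphi$ project onto $\mathcal A\varphi$. This projector has rank at most $R$.

There is a unit vector $\zeta$ outside the window with $\langle\psi_x|\varphi\otimes\zeta\rangle=\sqrt{m_x}$. The vector $\Gamma_x(\varphi\otimes\zeta)$ lies in the range of $P_\varphi\otimes1$. It equals $\sqrt{m_x}\,\psi_x$ plus an orthogonal vector of norm at most $\eta\|\varphi\|$. Hence

$$
\operatorname{Tr}P_\varphi\tilde\rho_x\ge\frac{m_x}{m_x+\eta^2\|\varphi\|^2}. \tag{5}
$$

Choose a density matrix $\sigma$ that maximizes $\mu=\min_x\operatorname{Tr}\sigma\tilde\rho_x$. The maximum is positive. Let $\varphi$ be a centered complex Gaussian vector with covariance $\sigma$. Then $\mathbb E\|\varphi\|^2=1$, and $m_x$ is a sum of independent exponential variables whose means $\alpha_i$ add up to at least $\mu$. For $\theta>0$,

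$$
\Pr(m_x\le\theta\mu)\le e\,\mathbb E\,e^{-m_x/(\theta\mu)}=e\prod_i\Big(1+\frac{\alpha_i}{\theta\mu}\Big)^{-1}\le3\theta. \tag{6}
$$

For each $x$, the inequalities $m_x\ge\mu/10$ and $\|\varphi\|^2\le5$ therefore hold together with probability at least $1/2$. The operator $\mathbb EP_\varphi$ has trace at most $R$, and after normalization it competes with $\sigma$. Equation (5) and maximality give

$$
\mu\ge\frac1{2R}\,\frac{\mu}{\mu+50\eta^2},\qquad\text{so}\qquad \mu\ge\frac1{2R}-50\eta^2\ge\frac1{4R}.
$$

Using Eqs. (5) and (6) again, now with $\theta=\varepsilon/16$,

$$
\mathbb E\,[1-\operatorname{Tr}P_\varphi\tilde\rho_x]\le3\theta+\frac{\eta^2}{\theta\mu}\le\frac\varepsilon2 .
$$

Some $\varphi$ satisfies this bound on average over $x\sim p$. Replacing $\psi_x$ by $\Omega$ and using the triangle inequality, we find that $P_\varphi$ misses at most $5\varepsilon$ of the weight of $\sum_xp_x\rho_x$. The eigenvalues of this state beyond the largest $R(\varepsilon)$ thus sum to at most $5\varepsilon$.

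Take $R(\varepsilon)$ monotone and group the eigenvalues at the ranks $R(2^{-k})$. The group index has exponential tails and so has bounded entropy. Therefore

$$
S\Big(\sum_xp_x\rho_x\Big)\le C+\log_2R(1/2)+\sum_{k\ge1}5\cdot2^{-k}\log_2R(2^{-k-1})\le\frac{C_0}\Delta\log_2^3\frac q\Delta .\qquad\blacksquare
$$

### B. Macroscopic patterns require a small gap

Theorem 1 allows many bits, so it does not by itself forbid a pattern that carries only one. We exclude such patterns by applying it to windows that cover almost the whole chain.

**Theorem 2.** *Fix $K$ and $Z$. If a chain has gap $\Delta$ and $B\le\frac18\log_2N$, then $\mathrm{PI}_K=O(N^{-1/8})$ for every fate measurement. In particular, this holds for large $N$ if $q\le(\log N)^A$ and the gap is at least $C_A(\log\log N)^3/\log N$.*

*Proof.* We may take $N$ large. Put $M=\lceil2N^{1/8}\rceil$, $d=\lceil N^{3/4}\rceil$ and $w=N-Md-1$. Let $\bar\rho$ be the average of $\rho_x$ over $x=d,2d,\dots,Md$. By Theorem 1,

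$$
\operatorname{Tr}\bar\rho^2\ge2^{-S(\bar\rho)}\ge N^{-1/8}.
$$

The diagonal terms contribute at most $1/M$. Hence two of these positions, $x<y$, satisfy $\operatorname{Tr}\rho_x\rho_y\ge N^{-1/8}/2$.

Fix a fate, with measurement operator $\Pi$ and probability $a_i$ at site $i$. The window observable

$$
O=\sum_{i=1}^w\operatorname{sgn}(a_{x+i}-a_{y+i})\,\Pi_i
$$

has means in $\rho_x$ and $\rho_y$ that differ by $T=\sum_{i=1}^w|a_{x+i}-a_{y+i}|$. At either position, the gap bounds its variance:

$$
\Delta\operatorname{Var}O\le\tfrac12\langle\Omega|[O,[H,O]]|\Omega\rangle\le8N .
$$

If $T>0$, let $P$ project onto the eigenvalues of $O$ above the midpoint of the two means. By Chebyshev's inequality, $\operatorname{Tr}\rho_x(1-P)$ and $\operatorname{Tr}\rho_yP$ are at most $\theta=32N/(\Delta T^2)$. Inserting $P+(1-P)$ gives

$$
(\operatorname{Tr}\rho_x\rho_y)^{1/2}=\|\sqrt{\rho_x}\sqrt{\rho_y}\|_2\le2\sqrt\theta .
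$$

Thus $T^2\le256N^{9/8}/\Delta$. Since $1/\Delta\le B\le\log_2N$, we have $T\le N^{5/8}$.

Let $p=y-x$. Sliding the sum $a_i+\dots+a_{i+p-1}$ by one site changes it by $a_{i+p}-a_i$. All averages of $p$ consecutive values within $[x+1,y+w]$ therefore agree to within $T/p\le N^{-1/8}$. Such intervals tile each compartment, apart from $O(Md)=O(N^{7/8})$ sites.

It follows that the joint law of compartment and fate is within $O(N^{-1/8})$, in total variation, of the product of its marginals. Its ratio to that product is $O(K)$, so the bound $\ln t\le t-1$ gives $\mathrm{PI}_K=O(N^{-1/8})$. $\blacksquare$

## IV. A fluctuating loop compares distant words

To measure its own length, a chain must pass about $\log N$ bits across each bond. We do this with a closed loop of $n$ beads that moves in an auxiliary plane. Its shape is governed by free fermions and stays small, while its center behaves as a particle with mass of order $n$. When the center circles a hole, signs contributed by all the beads are multiplied together.

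### A. The loop model

Let $n$ be a large multiple of $4$, and let $L$ be the odd integer nearest $\ln^2n$. Consider a rectangle with three holes,

$$
D=(0,7)\times(0,3)\ \setminus\ \bigcup_{a=1}^3\,[2a-1,2a]\times[1,2].
$$

*Cut $a$* is the segment $\{2a-\frac12\}\times(0,1)$ below hole $a$. We dilate the domain and the cuts by $L$. No lattice point then lies on a cut.

Let $\mathcal S$ be a finite set of *seeds*, with two permutations $\pi_1,\pi_2$ such that

$$
\|\pi_1v-v\|^2+\|\pi_2v-v\|^2\ge\tfrac12\|v\|^2\quad\text{whenever }\textstyle\sum_\omega v_\omega=0. \tag{7}
$$

Such permutations exist for every large $|\mathcal S|$. Indeed, for two random permutations, the second eigenvalue of $\sum_a(\pi_a+\pi_a^{-1})$ is at most $2\sqrt3+o(1)$ with high probability [16].

A *bead* has a position in $\mathbb Z^2\cap LD$ and a seed. To *transport* a seed along a short segment, apply $\pi_a$ if the segment crosses cut $a\in\{1,2\}$ from left to right, apply $\pi_a^{-1}$ for the opposite crossing, and do nothing otherwise. Transport around a small triangle is trivial, because the cuts end on the boundary.

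A *link* is an ordered pair of beads whose positions differ by $(\pm1,\pm1)$ and whose seeds are related by transport. A *seeded loop* is a cyclic sequence of $n$ beads in which consecutive beads form links and the positions satisfy $u_j\equiv(j,j)\pmod2$.

A *move* displaces one bead by two units along an axis and transports its seed. It is allowed if the bead stays in $LD$ and both of its links remain links. Given functions $g_1,\dots,g_n:\mathcal S\to\mathbb F_2$, let $H_{\rm loop}$ assign amplitude $-1$ to each move, multiplied by $(-1)^{g_j(\omega)}$ when bead $j$ crosses cut 3 with seed $\omega$.

### B. Only the total sign matters

**Proposition 1.** *For large $n$ there is a number $E_n=-4/\sin(\pi/n)+O(1/(nL^2))$, depending only on $n$, such that the following hold with $g=\sum_jg_j$.*

*(i) If $g=0$, then $E_n$ is the lowest eigenvalue of $H_{\rm loop}$, it is simple, and the next is at least $E_n+c/(nL^2)$.*

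*(ii) If $g=1$ on at least a quarter of $\mathcal S$, then $H_{\rm loop}\ge E_n+c/(nL^2)$.*

The exact equality in (i) is essential. The chain will contain exponentially many loops, so even a small dependence of the energy on the words could outweigh the cost of a counting error.

We reduce the proposition to a statement about loops without seeds. Given unitaries $U_1,U_2,U_3$ on a finite-dimensional space $\mathcal V$, let $H_U$ act on $\mathcal V$-valued functions of unseeded loops in $LD$. Each move has amplitude $-1$. A move of bead $n$ across cut $a$ also applies $U_a$ from left to right, or $U_a^{-1}$ from right to left. Call a loop *narrow* if its extent in each coordinate is at most $L^{3/4}$. Appendix B proves the following.

**Lemma 2.** *There is an absolute $c>0$ such that, for large $n$:*

*(a) For $\mathcal V=\mathbb C$ and $U_a=1$, the lowest eigenvalue $E_n=-4/\sin(\pi/n)+O(1/(nL^2))$ is simple, with gap at least $c/(nL^2)$. Its eigenvector is nonzero on some narrow loop.*

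*(b) If $\sum_a\|U_av-v\|^2\ge\|v\|^2/200$ for all $v\in\mathcal V$, then $H_U\ge E_n+c/(nL^2)$.*

#### Proof of Proposition 1

Put $\beta_j=g_1+\dots+g_j$ and $\beta_0=0$. Multiply each basis state by $(-1)^{\beta_j(\omega_j)}$ for every $j<n$ such that the link from bead $j$ to bead $j+1$ crosses cut 3. Here $\omega_j$ is the seed of bead $j$.

When bead $j$ crosses cut 3, it shares its seed with both neighbors, and each of its two links switches between crossing and not crossing. For $j<n$, the new factor changes by $(-1)^{\beta_{j-1}+\beta_j}=(-1)^{g_j}$ and cancels the sign of the move. For $j=n$, the remaining sign is $(-1)^{\beta_{n-1}+g_n}=(-1)^g$. Other moves leave the factor unchanged.

The positions and the seed of bead $n$ determine all other seeds. Hence $H_{\rm loop}$ is unitarily equivalent to a restriction of $H_U$, with

$$
\mathcal V=\mathbb C^{\mathcal S},\qquad U_1=\pi_1,\quad U_2=\pi_2,\quad U_3=\operatorname{diag}\big((-1)^{g(\omega)}\big).
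$$

The restriction is to the invariant span of those basis states whose seed returns to itself when transported around the loop. This span includes every narrow loop with every seed.

If $g=0$, the space $\mathcal V$ splits into the constants, where Lemma 2(a) applies, and their complement, where Lemma 2(b) applies by Eq. (7). The unique ground state of $H_U$ has nonzero projection onto the invariant span, so it belongs to that span. This proves (i).

For (ii), write a unit vector as $v=v_0+v_\perp$ with $v_0$ constant and $v_\perp$ of zero sum. If $\|v_\perp\|\ge1/10$, Eq. (7) gives the hypothesis of Lemma 2(b). Otherwise $\|U_3v-v\|\ge\|v_0\|-2\|v_\perp\|\ge0.7$, which also gives it. $\blacksquare$

## V. Counting enables perfect patterning

### A. Rules for a scale-invariant flag

We divide the chain into blocks of $r$ sites by giving each site a classical label that includes its index within its block. A block stores three $r$-bit integers $\ell,\alpha,\alpha'$, with one digit of each per site. They represent the stripe length, the incoming count and the outgoing count. All sites of a block share a fate $z\in\{1,\dots,Z\}$, a bit $e$ signaling the end of a stripe, and flags *first* and *last*.

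**R1.** If $e=0$, then $\alpha'=\alpha+1$. If $e=1$, then $\alpha=\ell$ and $\alpha'=1$. A first block has $\alpha=z=1$. A block is last exactly when $e=1$ and $z=Z$.

**R2.** Of two adjacent blocks, the left one is not last and the right one is not first. Their fates obey $z_{\rm right}=z_{\rm left}+e_{\rm left}$.

**R3.** The chain begins with a first block and ends with a last block. The latter may be followed by an initial segment of the tail symbols $t_1,\dots,t_{Zr-1}$, which have fate $Z$.

**R4.** For adjacent blocks, $(\ell,\alpha')_{\rm left}=(\ell,\alpha)_{\rm right}$.

A deterministic finite automaton checks R1 by reading the digits from the least significant one. If each label includes the state of this automaton, R1–R3 become translation-invariant constraints on neighboring labels, together with one constraint on each end site. They use $O(Zr)$ labels. Only R4 is nonlocal.

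Under all four rules, $\ell$ is constant along the chain, and the count runs from $1$ to $\ell$ in each of the $Z$ stripes. Thus $N=Zr\ell+k$ with $0\le k<Zr$. For $Zr\le N<Zr2^r$ there is exactly one solution, with $\ell=\lfloor N/(Zr)\rfloor$.

### B. A flag at nearly the largest possible gap

**Theorem 3.** *Fix $Z\ge2$. For every sufficiently large $r$ there are $h,b,b'$ and a fate measurement, with $q\le r^6$, such that for every $N$ with $Zr\le N\le2^r$:*

1. *The chain has gap $c/(r\log^4r)$.*
2. *The fates are deterministic. They form $Z$ consecutive stripes of length $r\lfloor N/(Zr)\rfloor$, with the remaining sites joined to the last stripe.*
3. *Connected correlations between sites at distance at least $2r$ vanish.*

*In particular, $\mathrm{PI}=\mathrm{PI}_Z=\log_2Z$ when $Zr$ divides $N$, and both quantities tend to $\log_2Z$ whenever $r/N\to0$.*

#### 1. Construction

Take $|\mathcal S|=16r$. Choose vectors $w_\omega\in\mathbb F_2^{2r}$ such that every nonzero $y$ has $w_\omega\cdot y=1$ for at least a quarter of the seeds. A random choice fails with probability at most $2^{2r}e^{-2r}<1$, by Hoeffding's inequality.

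On each pair of adjacent blocks we place a loop with $n=4r$. Let link $j$ run from bead $j$ to bead $j+1$. The $k$th of the $2r$ sites stores links $k$ and $4r+1-k$.

A site thus stores two links of the loop extending to its right, unless its block is last, and two links of the loop extending to its left, unless its block is first. Tail sites store none. The label determines which links are present and their indices. A link has $O(L^2r)$ states, so $q=O(Zr^5L^8)\le r^6$ for large $r$.

Each bead appears in two links. At the two ends of a folded loop these links share a site, and we build the agreement of the two copies into the site space. Elsewhere they lie on neighboring sites. A bond is a *defect* if its labels violate R1–R3, or if the two copies of some bead across it disagree. An end site that violates its constraint is also a defect.

The Hamiltonian has three parts:

- an energy $7$ for each defect;
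- an energy $-E_n/n$ for each stored link;
- the moves of Sec. IV, acting on both copies of a bead, with all moves across a defective bond switched off.

For $k\le2r$, let $g_k(\omega)$ be the inner product of the two digits of site $k$ that enter R4 with the corresponding entries of $w_\omega$. Set $g_k=0$ for $k>2r$. If R4 compares the words $y$ and $y'$, then

$$
g(\omega)=w_\omega\cdot(y+y').
$$

Proposition 1(i) applies when $y=y'$, and Proposition 1(ii) applies otherwise.

All terms act on one site or one bond, have bounded norm, and do not depend on absolute position. We absorb the one-site terms into $h$ and the sources. A shift and a constant rescaling then give the form (4).

#### 2. Proof of the gap

The Hamiltonian conserves the labels, the set of defects, and the bead copies at each defect. Fix all of these. The links, joined at their movable beads, split into complete loops and open strands, on which the Hamiltonian acts independently. By Proposition 1, each complete loop has nonnegative energy once its link energies are included.

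Consider an open strand of $m$ links. Its end beads are fixed, so its state is determined by its $m$ steps. A move exchanges two adjacent opposite steps in one coordinate. Up to signs of entries, its hopping matrix is therefore a principal submatrix of that of two open XX chains of length $m$. By the free-fermion solution [17], its norm is at most

$$
2\sum_{k=1}^m\Big(2\cos\frac{\pi k}{m+1}\Big)_+\le\frac{4(m+1)}\pi .
$$

For large $n$,

$$
-\frac{E_n}n=\frac4\pi+\frac{2\pi}{3n^2}+o(n^{-2})\ge\frac4\pi .
$$

Every strand thus has energy at least $-4/\pi$. Strands end only at defects, and a defect meets at most eight strand ends. A sector with $d\ge1$ defects has at most $4d$ strands, so its energy is at least $(7-16/\pi)d>1$.

In a sector without defects, R1–R3 hold and all loops are complete. A violation of R4 costs at least $c/(nL^2)$. For the unique labeling that also obeys R4, there is exactly one state of energy zero, and all others have energy at least $c/(nL^2)$. Since $nL^2=O(r\log^4r)$, this proves the gap.

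Measuring the label $z$ gives the stated fates. The ground state is a product over loops, each of which occupies $2r$ consecutive sites. This proves the claim about correlations. $\blacksquare$

#### 3. Sharpness of both upper bounds

Taking $r=\lceil\log_2N\rceil$ gives the lower bound in Eq. (3), and Theorem 2 gives the upper bound.

Now take $N=2^r$. Every window of $2r$ sites contains a complete block or a tail symbol, so its labels determine its location. Hence

$$
\chi_{2r}=\log_2(N-2r-1)\ge r-1 .
$$

For these chains Theorem 1 gives $\chi_{2r}=O(r\log^7r)$. Positional information alone therefore saturates Eq. (2), up to logarithmic factors.

### C. A fixed number of states suffices

Perfect patterning does not require $q$ to grow. In Appendix C we replace the loop by a slower device with a bounded alphabet and prove the following.

**Theorem 4.** *For each $Z\ge2$ there is a constant $q$ with the following property. For every sufficiently large $r$ there are $h,b,b'$ and a fate measurement such that, for all $N=Zr\ell$ with $1\le\ell<2^r$, the chain has gap $cr^{-4}$ and its fates form $Z$ equal deterministic stripes.*

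For $\ell=2^r-1$, this gives $\mathrm{PI}=\mathrm{PI}_Z=\log_2Z$ at a gap at least of order $(\log N)^{-4}$.

## VI. Implications and limitations

In Ref. [3], a domain wall is centered by a reservoir coupled to the whole system. Here it is centered by comparisons that each span only $O(\log N)$ sites. One Hamiltonian serves an exponentially wide range of lengths, and Theorem 2 shows that the exponent of this range is essentially optimal.

Our examples are quantum and have internal states beyond their fates, so they lie outside the setting of Eq. (1). They are engineered ground states, and we make no claim about fixed positive temperature or stability under generic changes of the couplings.

The sharp threshold uses a number of states per site that is polylogarithmic in $N$. For a sufficiently large fixed $q$, Theorems 2 and 4 place the best possible power of $1/\log N$ between $1$ and $4$. We have not determined it.

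## VII. Conclusion

In a homogeneous quantum chain with a unique gapped ground state, positional information and entanglement share a single area-law budget. This budget excludes macroscopic patterns of single-site fates unless it is at least of order $\log N$. With polylogarithmically many states per site, a gap of $(\log N)^{-1-o(1)}$ already permits an asymptotically perfect French flag.

## Appendix A: A common approximate projector

We prove Lemma 1 by adapting the construction of Ref. [6], while keeping track of its dependence on $x$. Put

$$
\Lambda=\ln\frac q{\varepsilon\Delta},\qquad s=\Big\lceil\frac{C_1\Lambda^2}{\Delta\sqrt\varepsilon}\Big\rceil,\qquad t=2s+1+\frac4{\varepsilon\Delta},
$$

with $C_1$ a large constant. If $w\le2s$, take $\mathcal A$ to be all window operators, $\psi_x=\Omega$, $\Gamma_x=|\Omega\rangle\langle\Omega|$ and $\eta=0$. Assume from now on that $w>2s$.

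### 1. Truncation

Layer $0$ is the complement of the window. For $1\le k<s$, layer $k$ consists of sites $x+k$ and $x+w+1-k$. Layer $s$ is the rest of the window. Let $V_k$ be the sum of the two bonds joining layers $k-1$ and $k$. After subtracting constants,

$$
H=H_{\rm out}+V_1+\dots+V_s+H_{\rm in},
$$

where $H_{\rm out}$ and $H_{\rm in}$ act on layers $0$ and $s$ and have lowest eigenvalue zero. The ground energy $E$ is at most $2s$.

Define $\tilde H\le H$ by replacing $H_{\rm out}$ and $H_{\rm in}$ with $\min(H_{\rm out},t)$ and $\min(H_{\rm in},t)$. Let $P$ project onto the subspace where both original operators are at most $t$, and put $P^\perp=1-P$. Then

$$
P\tilde HP=PHP,\qquad P^\perp\tilde HP^\perp\ge tP^\perp,\qquad\|P^\perp\tilde HP\|\le2 .
$$

The last bound holds because only $V_1+V_s$ can fail to commute with $P$, and $0\le V_1+V_s\le4$. Applying $4\alpha\beta\le\varepsilon\Delta\alpha^2+4\beta^2/(\varepsilon\Delta)$ to the cross terms gives

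$$
\tilde H\ge P(H-\varepsilon\Delta)P+(2s+1)P^\perp .
$$

By the min–max principle, the two lowest eigenvalues of $\tilde H$ are at least $E-\varepsilon\Delta$ and $E+\Delta-\varepsilon\Delta$. Since $\langle\Omega|\tilde H|\Omega\rangle\le E$, the gap of $\tilde H$ is at least $\Delta/2$, and its ground state $\psi_x$ satisfies $|\langle\psi_x|\Omega\rangle|^2\ge1-\varepsilon$. With a suitable phase, $\|\psi_x-\Omega\|^2\le2\varepsilon$.

For a ground energy $E_0$ and remaining spectrum in $[E_0+\gamma,E_0+u]$, there is a real polynomial of degree $d$ that equals $1$ at $E_0$ and has modulus at most $2e^{-2d\sqrt{\gamma/u}}$ on that interval [6, Lemma 4.1]. We have $0\le\tilde H\le2t+2s$. Taking $d=s^2$ defines $\Gamma_x$, with

$$
\eta=2\exp\Big(-s^2\sqrt{\Delta/(t+s)}\Big).
$$

### 2. The operator space

Replace each $V_k$ in $\tilde H$ by $z_kV_k$, where the $z_k$ are commuting variables. For $j\le s^2$, the operator $\tilde H^j$ is the sum of the coefficients of $\tilde H(z)^j$. In each monomial, some variable $z_k$ has exponent $m\le s$.

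For that $k$, write $\tilde H(z)=X+z_kV_k+Y$, where $X$ acts on layers below $k$ and $Y$ on the remaining layers. These two operators commute. Expand $V_k$ in the $2q^2$ matrix units of its two inner sites. The coefficient in question is then a sum of operators on the layers below $k$, tensored with coefficients of

$$
Y^{b_0}E_1Y^{b_1}\cdots E_mY^{b_m},\qquad \textstyle\sum_ib_i\le s^2, \tag{A1}
$$

where the $E_i$ are those matrix units.

For given $k$ and $m$, there are at most $(2q^2)^m(s^2+1)^{m+1+s}$ such coefficients. By translation invariance, none depends on $x$. Let $\mathcal A$ be spanned by these coefficients, tensored with all operators on layers $1,\dots,k-1$, for all $k,m\le s$. Then $\Gamma_x$ has the required form, and $\dim\mathcal A\le R=(qs)^{Cs}$.

Finally, $\ln R\le Cs(\Lambda+\ln C_1)$, while

$$
\frac{s^2\Delta}{t+s}\ge c\min(s\Delta,\ s^2\varepsilon\Delta^2)\ge cC_1\Lambda^2 .
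$$

Thus $\ln(1/\eta)\ge c\sqrt{C_1}\,s\Lambda-1$. For large enough $C_1$, both bounds of Lemma 1 follow. $\blacksquare$

## Appendix B: Low-energy spectrum of the loop

We prove Lemma 2. All limits are taken as $n\to\infty$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. We write $\lambda_1(\cdot)<\lambda_2(\cdot)$ for the two lowest Dirichlet eigenvalues of a connected planar domain.

### 1. The free loop

First let the unseeded loop move anywhere in $\mathbb Z^2$, and identify loops that differ by a translation in $10L\mathbb Z^2$. Loops in $LD$ form a subset of these. The center

$$
y(u)=\frac1{nL}\sum_ju_j
$$

lies on the torus $\mathbb T=\mathbb R^2/10\mathbb Z^2$, and a move shifts it by $\delta=2/(nL)$. For an axis $\nu$, let $(A_\nu^\pm f)(u)$ be the sum of $f$ over loops reached from $u$ by one move in direction $\pm\hat\nu$.

The *shape* of a loop is its sequence of steps. In each coordinate, regard the positive steps as $n/2$ hard-core particles on a ring. On functions of the shape, the Jordan–Wigner transformation [17] gives

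$$
A^\pm_\nu=\sum_ke^{\pm ik}\,\hat n_{k,\nu},
$$

where $k$ runs over odd multiples of $\pi/n$. Let $\psi>0$ be the normalized product of the two Fermi seas $|k|<\pi/2$. It is an eigenvector of each $A_\nu^\pm$, with eigenvalue $\tau=1/\sin(\pi/n)$. Define

$$
Q=\frac{4\tau-\sum_{\nu,\pm}A_\nu^\pm}{\tau\delta^2},\qquad (JF)(u)=\frac2L\,\psi(u)\,F(y(u)).
$$

The energy unit $\tau\delta^2$ is of order $1/(nL^2)$, and $\|Q\|=O(n^3)$. For every function $F$ on $\mathbb T$,

$$
A_\nu^\pm JF=\tau\,J\big[F(\cdot\pm\delta\hat\nu)\big]. \tag{B1}
$$

Thus $Q$ acts on $JF$ as minus the finite-difference Laplacian acts on $F$.

For a fixed shape, the centers form a grid of spacing $2/L$. Inner products of vectors $JF$ are therefore averages of Riemann sums, and $\|JF\|\le10\|F\|_\infty$. Call $F$ *band-limited* if its Fourier modes satisfy $|\xi_\nu|<\pi L/2$. On such functions, $J$ is an isometry from $L^2(\mathbb T)$.

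The loop space is the direct sum, over these $\xi$, of the sectors $e^{i\xi\cdot y}\times(\text{function of shape})$. In each sector the one-particle energies are $-2\cos(k+\delta\xi_\nu)$, with $|\delta\xi_\nu|<\pi/n$, so the Fermi sea is the lowest state. If both $|\delta\xi_\nu|\le\pi/(2n)$, every other state is higher by at least $c/n$. Otherwise the Fermi sea itself has energy at least $-4\tau+c/n$.

Consequently every vector splits as $f=JF+f^\perp$, with $F$ band-limited. The two parts lie in orthogonal $Q$-invariant subspaces, and

$$
\langle f,Qf\rangle\ge(1-o(1))\|\nabla F\|^2+cL^2\|f^\perp\|^2 . \tag{B2}
$$

We also need to know that loops are narrow. Under $\psi^2$, the particles of each coordinate form a determinantal process with a projection kernel satisfying $|\mathsf K(i,j)|\le1/(2\operatorname{dist}(i,j))$. The number of particles in an arc $I$ is distributed as a sum of independent Bernoulli variables [18]. Its mean is $|I|/2$, and its variance is

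$$
\sum_{i\in I,\,j\notin I}|\mathsf K(i,j)|^2\le C\log n .
$$

Bernstein's inequality and a union bound give

$$
\Pr\nolimits_{\psi^2}(\text{not narrow})\le Cn^2e^{-cL^{3/4}}, \tag{B3}
$$

which is negligible. The part of $JF$ on non-narrow loops is thus negligible whenever $F$ is bounded, or is band-limited with bounded $L^2$ norm.

### 2. Confinement

Let $Q_D$ be the compression of $Q$ to loops in $LD$. For an open square $\Sigma$ with $\overline\Sigma\subset D$, let $Q_\Sigma$ be its compression to loops centered in $\Sigma$.

Take unit vectors $f_n$ with bounded energy. By Eq. (B2) and Rellich's theorem, their band-limited parts have a subsequence converging in $L^2$ to a unit vector $F$, with

$$
\|\nabla F\|^2\le\liminf\langle f_n,Qf_n\rangle .
$$

Inner products between such sequences also converge. Moreover, $\langle f_n,JG\rangle\to\langle F,G\rangle$ for trigonometric polynomials $G$, and hence for all continuous $G$.

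Suppose that the $f_n$ are supported on loops in $LD$. A narrow loop of this kind has its center within $o(1)$ of $\overline D$. Testing against $G$ supported away from $\overline D$, and using Eq. (B3), shows that $F=0$ outside $\overline D$. Since $D$ has Lipschitz boundary, $F\in H^1_0(D)$. The same argument applies to $\Sigma$. Applying it to the span of the lowest eigenvectors gives

$$
\liminf\,(k\text{th eigenvalue of }Q_O)\ge\lambda_k(O),\qquad k=1,2,\quad O=D\text{ or }\Sigma. \tag{B4}
$$

Conversely, for $G\in C_c^\infty(D)$, the restriction of $JG$ to narrow loops is supported in $LD$ for large $n$. By Eqs. (B1) and (B3), its Rayleigh quotient tends to $\|\nabla G\|^2/\|G\|^2$. The lowest eigenvalue of $Q_D$ therefore tends to $\lambda_1(D)$.

Let $\phi$ be the positive normalized Dirichlet ground state of $D$, extended by zero to a continuous function on $\mathbb T$. The compactness argument also shows that, for unit vectors $f_n\ge0$ supported in $LD$,

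$$
\langle f_n,Qf_n\rangle\le\lambda_1(D)+o(1)\quad\Longrightarrow\quad\|f_n-J\phi\|\to0 . \tag{B5}
$$

Equations (B3)–(B5) prove Lemma 2(a), with $E_n=-4\tau+\tau\delta^2(\lambda_1(D)+o(1))$.

### 3. The cost of a nontrivial twist

Put $Q_U=(4\tau+H_U)/(\tau\delta^2)$. If Lemma 2(b) were false, there would be a sequence of sizes $n$, unitaries satisfying its hypothesis, and unit eigenvectors $f$ of $Q_U$ with eigenvalues $E\le\lambda_1(D)+o(1)$. We show that the direction of $f$ in $\mathcal V$ is then nearly constant locally, and derive a contradiction. None of the estimates depends on $\dim\mathcal V$.

*The modulus.* Write $|f|$ for the pointwise norm. Since $\langle|f|,Q|f|\rangle\le E$, Eq. (B5) gives $|f|=J\phi+o(1)$. Expanding $f=e^Ee^{-Q_U}f$ as a sum over sequences of moves gives the pointwise bound

$$
|f|\le e^E\,e^{-Q}|f| .
$$

By the splitting in Eq. (B2), $e^{-Q}|f|=JF+O(e^{-cL^2})$ with $F$ band-limited and $\|F\|\le1$. The part of $f$ on non-narrow loops is therefore negligible.

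*Localization.* Fix a square $\Sigma$ of side less than $1$ with $\overline\Sigma\subset D$. Let $\phi_\Sigma$ be its normalized Dirichlet ground state. Put $\zeta=\phi_\Sigma/\phi$ on $\Sigma$ and $\zeta=0$ elsewhere. This function is Lipschitz, and we evaluate it at the center of the loop.

In $\langle\zeta f,(Q_U-E)\zeta f\rangle$, the eigenvalue equation leaves one term for each pair of loops related by a move, weighted by the squared change of $\zeta$. Hence

$$
\langle\zeta f,Q_U\zeta f\rangle\le E\|\zeta f\|^2+\frac1\tau\sum_\nu\big\langle(\partial^\delta_\nu\zeta)^2|f|,\,A_\nu^+|f|\big\rangle ,
$$

where $\partial_\nu^\delta$ is the forward difference quotient. These quotients and the operators $A_\nu^+/\tau$ are uniformly bounded, so we may replace $|f|$ by $J\phi$ at a cost of $o(1)$. By Eq. (B1), the right side is then at most

$$
\lambda_1(D)\int\zeta^2\phi^2+\int|\nabla\zeta|^2\phi^2+o(1)=\int|\nabla\phi_\Sigma|^2+o(1)=\lambda_1(\Sigma)+o(1).
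$$

The first equality follows by integration by parts.

*The direction.* At most one cut meets $\overline\Sigma$. If cut $a$ does, define $f^\Sigma=U_a^{-1}f$ when bead $n$ is to its right, and $f^\Sigma=f$ when it is to its left. If no cut does, put $f^\Sigma=f$. This removes the unitaries from all moves between narrow loops centered in $\Sigma$.

Let $\tilde f$ be the restriction of $\zeta f^\Sigma$ to narrow loops. The discarded part is negligible, so

$$
\|\tilde f\|\to1,\qquad\langle\tilde f,Q_\Sigma\tilde f\rangle\le\lambda_1(\Sigma)+o(1),
$$

with $Q_\Sigma$ acting on each component separately. By Eq. (B4), $\tilde f$ is within $o(1)$ of the nonnegative ground state of $Q_\Sigma$ times a unit vector $v_\Sigma\in\mathcal V$. Taking pointwise norms identifies that ground state with $|\tilde f|$ up to $o(1)$. Thus

$$
\big\|\tilde f-|\tilde f|\,v_\Sigma\big\|=o(1). \tag{B6}
$$

*Going around the holes.* If two such squares overlap, choose a closed disc in their overlap that avoids the cuts. Narrow loops centered in this disc carry a weight bounded away from zero, and both cutoff functions are bounded below there. By Eq. (B6), the two squares assign the same direction to $f$ on the disc, up to $o(1)$. Within a square crossed by cut $a$, the directions on the two sides are $v_\Sigma$ and $U_av_\Sigma$.

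Fix a square away from the cuts, with vector $v$. For each $a$, choose a finite chain of overlapping squares that starts and ends there, crosses cut $a$ once, and crosses no other cut. Following the direction along this chain gives $\|U_av-v\|=o(1)$ for $a=1,2,3$. This contradicts the hypothesis and proves Lemma 2(b). $\blacksquare$

## Appendix C: Construction with a bounded alphabet

We prove Theorem 4. Use R1–R4 without tail symbols, and replace the site index by marks on the initial and final sites of each block. The number of labels now depends only on $Z$, but blocks may have any length.

We add mobile tokens. Each block contains one *ruler*. Each pair of adjacent blocks has one *pebble* in each of its blocks, and one *head* on or between the two pebbles. Every site records whether each token associated with its block lies to its left, on it, or to its right. These conditions are then nearest-neighbor constraints over a bounded alphabet.

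A violated bond or end constraint is a defect and costs energy $2$. The two-site terms below act only on bonds that are not defects, and move tokens only across the bond on which they act. Labels and defects are therefore conserved.

### 1. Selecting the block length

A ruler has on-site energy $2$ and hopping amplitude $-1$ within its block. In a block of length $x$, its ground energy is

$$
f(x)=2-2\cos\frac\pi{x+1},
$$

and $f''(x)\ge cx^{-4}$ for $x\ge1$. Add an energy $-f'(r)>0$ per site, and an energy $rf'(r)-f(r)=O(r^{-2})$ at the initial site of each block. The lowest energy of a complete block becomes

$$
f(x)-f(r)-f'(r)(x-r).
$$

This vanishes at $x=r$ and is at least $cr^{-4}$ at every other positive integer. At $x=r$, exciting the ruler costs at least $cr^{-2}$.

An incomplete block has energy at least $-Cr^{-2}$, and there are at most two of them per defect. All remaining terms will be nonnegative. We may thus restrict attention to sectors without defects in which every block has length $r$.

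### 2. Comparing words

The *symbol* of a site consists of its two digits that enter R4, together with its initial and final marks. The head either travels right carrying a symbol, or travels left empty. An empty head is never on the left pebble. The allowed steps are as follows.

**S1.** A loaded head that is not on the right pebble moves one site to the right.

**S2.** A loaded head on the right pebble can continue only if its symbol matches that site and the site is not final. The head and that pebble then move one site to the right, and the head becomes empty.

**S3.** An empty head moves one site to the left, unless the left pebble is there.

**S4.** If the left pebble is there and its site is not final, that pebble moves onto the site of the head, and the head loads the symbol of this site.

Each configuration has at most one successor and one predecessor. Pebbles only advance, so the configurations form disjoint paths with $O(r^2)$ vertices.

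A *start* has the head and the left pebble on the initial site of the left block, with the head carrying that site's symbol. A *finish* has the head and the right pebble on the final site of the right block, with the head carrying that site's symbol.

For each step $u\to u'$, add the term $(|u\rangle-|u'\rangle)(\langle u|-\langle u'|)$. Add energy $1$ to each configuration that has no predecessor and is not a start, or has no successor and is not a finish. Each of these terms involves only the site of the head and at most one neighbor.

A path has no penalty exactly when it runs from a start to a finish. On such a path, the initial mark forces the right pebble to begin on the initial site of its block, and all corresponding symbols are then compared. There is consequently one such path if R4 holds for the pair, and none otherwise.

The Laplacian of a path with $T$ vertices has a unique zero mode and gap at least $c/T^2$. With a unit penalty at an endpoint, its lowest eigenvalue is at least $c/T^2$. Hence the unique solution of R1–R4 supports exactly one state of energy zero, and every other level of the chain is at least $cr^{-4}$. A shift and a constant rescaling give the form (4). $\blacksquare$
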